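# SPARSE UPDATES NEED RANDOMNESS IN HIGH-DIMENSIONAL CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freezing most parameters at each step is a common way to make model updates sparse, notably in private training. The frozen set can be drawn at random or chosen by a rule such as ranking. We prove that the two options can differ polynomially. We count *writes*, that is, changes of single parameters, needed to minimize a convex 1-Lipschitz function over the unit ball of $\mathbb R^d$ to accuracy $\alpha$, given exact values and gradients. When $d/\log d\ge\alpha^{-4}$, every deterministic method needs $\Omega(d/\alpha^2)$ writes, even with unlimited memory, computation and gradient queries. Dense subgradient descent is therefore optimal among all deterministic freezing schemes. When $d/\log d\ge\alpha^{-6}$, the same bound holds for methods with up to $\alpha^4d$ random bits. In contrast, we give a randomized method with $\tilde O(d/\alpha)$ writes. If the partial derivatives of each example are at most $1/(\alpha\sqrt d)$, its iterates can also be made differentially private at nearly optimal empirical risk.

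## 1 INTRODUCTION

A training step that changes few parameters is cheap to store and to send to other machines. This has motivated many sparse variants of gradient descent. For differentially private stochastic gradient descent (DP-SGD), Zhu & Blaschko (2021) proposed *random freeze*, which masks a growing random subset of the coordinates. They reported unchanged accuracy at a lower total density. They also tried *ranked freeze*, which masks the coordinates with the smallest past gradients. It did no better, and they traced this to the privacy noise, which makes the ranking essentially random.

Their experiment raises a basic question. Is a random mask only a substitute for a well-chosen one, or does randomness achieve something that no rule can? We study this question for convex objectives, in a model that charges only for changed parameters.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $f^*=\min_{\|w\|\le1}f(w)$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithmic factors, including those in $d$.

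**Definition 1.** *A method queries points $w_0=0,w_1,\dots,w_N\in\mathbb R^d$ adaptively and outputs the last one. At each query it receives the value and a subgradient of $f$. Its number of writes is*
$$\sum_{t=1}^N\|w_t-w_{t-1}\|_0 .$$
*It has budget $W$ if this number never exceeds $W$. It is $\alpha$-accurate if $f(w_N)\le f^*+\alpha$ with probability at least $1/2$, for every convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$.*

The method sees the full gradient after every write. It may keep dense internal state and write arbitrary values. Noise-free ranked freeze, greedy coordinate descent and top-$k$ updates with error feedback all fit this model.

Dense subgradient descent makes $O(d/\alpha^2)$ writes. Our main result is that, in high dimension, no deterministic method improves on this by more than a constant factor.

**Theorem 1.** *For $\alpha\le c$ and $d\ge C$, every deterministic $\alpha$-accurate method has budget*
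$$W\ \ge\ c\,d\,\min\Big\{\frac1{\alpha^2},\ \Big(\frac{d}{\alpha^2\log d}\Big)^{1/3},\ \frac d{\log d}\Big\}.\tag{1}$$
*In particular, the optimal deterministic budget is $\Theta(d/\alpha^2)$ when $d/\log d\ge\alpha^{-4}$.*

The proof is in Appendix A. We also show that $\tilde O(d/\alpha)$ writes suffice with randomness. By comparison, randomness does not reduce the order of the number of *queries* for this problem (Nemirovski & Yudin, 1983; Braun et al., 2017).

### 1.1 RELATED WORKS

Error feedback makes top-$k$ sparsification converge (Stich et al., 2018), also without smoothness (Karimireddy et al., 2019). In the nonsmooth guarantee, the extra iterations cancel the saving per iteration. Theorem 1 shows that this is unavoidable for deterministic schemes in high dimension.

Another line of work limits what the optimizer can *read*. Acharya et al. (2021) treat coordinate, quantized and locally private oracles. Menart & Nikolov (2025) treat private and information-limited oracles. These bounds do not apply here, since reading is free. Gaps between deterministic and randomized methods are known for finite sums (Woodworth & Srebro, 2016) and between cyclic and random coordinate descent (Sun & Ye, 2021). Both concern partial access to the objective.

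Our lower bound starts from the chain of shifted linear functions of Nemirovski (1994). It uses a penalty that confines the queries, as do Bubeck et al. (2019), Marsden et al. (2022) and Menart & Nikolov (2025). It also uses a subspace that corrects sparse errors (Candès & Tao, 2005), with a decoder obtained by Lipschitz extension as in Cohen et al. (2022). The new ingredient is to build each link of the chain from the convex hull of the earlier queries.

Our algorithm draws on primal-dual averaging (Nesterov & Shikhman, 2015; Cutkosky, 2019), annealing (Kalai & Vempala, 2006) and non-reversible dynamics (Monmarché, 2016). Transporting a Gibbs measure along a vector field is an idea of Vaikuntanathan & Jarzynski (2008).

### 1.2 OUR CONTRIBUTION

We determine the deterministic write complexity in high dimension, for Lipschitz and for smooth convex objectives. We prove a trade-off between writes and random bits, and extend the lower bounds to low-rank updates. To complete the separation, we give a randomized method and a private version of it. Table 1 summarizes the bounds.

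| Randomness | Lower bound | Upper bound |
|---|---|---|
| None | $\Omega(\alpha^{-2})$ | $O(\alpha^{-2})$ |
| $R\le\alpha^4d$ bits | $\Omega(\alpha^{-2})$ | $O(\alpha^{-2})$ |
| $\alpha^4d\le R\le d$ bits | $\Omega\big((d/(\alpha^2R))^{1/3}\big)$ | $O(\alpha^{-2})$ |
| Unlimited | $\Omega(\alpha^{-2/3})$ | $\tilde O(\alpha^{-1})$ |

Table 1: Writes per parameter for convex Lipschitz objectives, when $d/\log d\ge\alpha^{-6}$. The first three upper bounds are attained by dense subgradient descent.

## 2 ANALYSIS OF DETERMINISTIC FREEZE

### 2.1 A CONVEX HULL VIEW OF SPARSE UPDATES

The classical hard function is $\max_j(\langle v_j,w\rangle-j\gamma)$, with orthonormal $v_j$. To see $v_{j+1}$, a method must first lower the $j$-th term. A small fraction of the coordinates suffices for this, so the function does not force dense updates.

We take the $v_j$ from a subspace $E$ that is far from every sparse vector. Let $Q$ be the projection onto $E^\perp$. Any sparse move then changes $Qw$ by a comparable amount. A fixed penalty on $\|Qw\|$ is not enough, because the method can add a perturbation of size $\alpha$ once and then rearrange it at constant cost. We therefore use links of the form
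$$b\langle v_j,w\rangle+2\operatorname{dist}(Qw,H_j),$$
where $H_j$ is the convex hull of the projections of the relevant earlier queries.

The distance term vanishes at those queries, so a new link does not contradict earlier answers. On the other hand, the hull of polynomially many points is very thin in a random direction. A sparse move that lowers $\langle v_j,w\rangle$ must leave the hull, and the distance term cancels the gain. Passing one link thus takes $\Omega(d)$ writes.

### 2.2 TRADE-OFF BETWEEN RANDOM BITS AND WRITES

With $R$ random bits, we take the hull over all $2^R$ runs. Its width grows only like $\sqrt R$.

**Theorem 2.** *Let $\alpha\le c$, $d\ge C$ and $1\le R\le\infty$. Every $\alpha$-accurate method that uses at most $R$ random bits has budget*
$$W\ \ge\ c\,d\,\min\Big\{\frac1{\alpha^2},\ \Big(\frac{1+d/R}{\alpha^2}\Big)^{1/3},\ \Big(\frac d{\log d}\Big)^{1/3}\Big\}.\tag{2}$$

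Suppose $d/\log d\ge\alpha^{-6}$. Saving more than a constant factor then requires more than $\alpha^4d$ random bits. In particular, a method driven entirely by a short seed has no worst-case advantage over dense descent. This statement is information-theoretic: evaluating the hard function may take time exponential in the seed length. The exponent $2/3$ at $R=\infty$ is the one known for optimization with ball oracles (Carmon et al., 2020).

### 2.3 SMOOTH OBJECTIVES AND LOW-RANK UPDATES

Local smoothing, in the manner of Guzmán & Nemirovski (2015), gives the analogous result for smooth objectives.

**Corollary 1.** *Let $\alpha\le c$, $d\ge C$ and $G\ge C\alpha$. A deterministic method that is $\alpha$-accurate on all convex 1-Lipschitz functions with $G$-Lipschitz gradient has budget*
$$W\ge c\,d\,\min\big\{\alpha^{-2},\ \sqrt{G/\alpha},\ \sqrt{d/\log d}\big\}.$$

Unless the last term is the smallest, the better of dense subgradient descent and dense accelerated descent matches this bound.

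**Corollary 2.** *Let $d=p^2$, view the parameters as a $p\times p$ matrix, and charge $p\cdot\operatorname{rank}(w_t-w_{t-1})$ per step. Theorems 1 and 2 and Corollary 1 hold for this cost as well.*

All results of this section are proved in Appendix A.

## 3 TECHNICAL DETAILS

We now describe the randomized method. It keeps a dense momentum vector and changes at most one parameter per step.

Let $\Pi$ be the projection onto the unit ball, and put
$$F(w)=f(w)+2(\|w\|-1)_+-f^*.$$
This function is convex and 3-Lipschitz, and it satisfies
$$F(w)\ge(\|w\|-1)_++f(\Pi w)-f^*.\tag{3}$$
The constant $f^*$ cancels in the algorithm and need not be known. We write $\nabla F$ for a fixed measurable choice of subgradient.

Given $\alpha,\delta\in(0,1/2]$ and $\nu\in(0,\alpha]$, fix a large absolute constant $C_0$ and set
$$L=C_0\log\frac d{\nu\delta},\quad \bar\beta=\frac{6dL}\alpha,\quad \mu=\frac d{\bar\beta},\quad \Delta=\frac\nu{\sqrt d},\quad \theta=\min\Big\{\frac{\mu^2}{32},\frac1{400(\bar\beta+d/\nu)}\Big\}.$$
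Let $\beta_t=dL(1+\theta)^t$, and let $T$ be the first $t$ with $\beta_t\ge\bar\beta/2$.

### 3.1 CHOOSING THE ACTIVE COORDINATE

For $k\in\mathbb Z$, let $I_k=((k-1)\Delta,(k+1)\Delta)$ and $\phi_k(y)=(1-|y/\Delta-k|)_+$. The functions $\phi_k$ sum to one. Given $\beta>0$ and a target $z$, put $\pi=e^{-\beta F}$. For $w_j\in I_k$, define
$$\omega_j(w)=1+\Delta\beta|\partial_jF(w)|,\qquad B_{jk}=2+|z_j/\Delta-k|,$$
$$A_{jk}(w)=\frac{\partial_j\big[(z_j-w_j)\phi_k(w_j)\pi(w)\big]}{\pi(w)},\qquad r_{jk}=2B_{jk}\omega_j+A_{jk}.\tag{4}$$

---

**Algorithm 1:** Annealed freeze

**Input:** $\alpha,\delta,\nu$ and a noise level $\sigma\in[0,\sqrt d/\bar\beta]$.

Draw $w_0,m_0$ independently and uniformly from $[-\frac1{10\sqrt d},\frac1{10\sqrt d}]^d$.

**for** $t=0,\dots,T-1$ **do**

1. Set $\beta=\beta_t$ and $z=\Pi(-m_t/\mu)$.
2. Select at most one pair $(j,k)$. Each pair with $w_{t,j}\in I_k$ has probability $\theta r_{jk}(w_t)$.
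3. If a pair was selected, redraw coordinate $j$ from the density proportional to $\pi\omega_j$ on $I_k$. Keep all other coordinates frozen. Call the result $w_{t+1}$.
4. Set $m_{t+1}=(1-\theta)m_t+\theta\nabla F(w_{t+1})+\mathcal N(0,\theta\sigma^2I)$.
5. If $\|w_{t+1}\|>5$ or $\|m_{t+1}\|>5$, abort and output $0$.

**Output:** $\Pi w_T$.

---

The rates (4) make single-coordinate jumps act on $\pi$, to first order, like the dense step $w\mapsto w+\theta(z-w)$. Step 3 is carried out exactly with polylogarithmically many probes of coordinate $j$ in expectation. Every probe counts as a write.

### 3.2 COOLING WITHOUT MIXING

The analysis does not need the iterates to approach equilibrium. It shows that their density stays below a multiple of a Gibbs density as $\beta_t$ grows.

**Theorem 3.** *For every $d$ and every convex 1-Lipschitz $f$, with probability at least $1-\delta/4$, Algorithm 1 does not abort and its output has value at most $f^*+\alpha$. It makes $O(dL^3/\nu)$ writes in expectation.*

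The proof is in Appendix B. Take $\nu=\alpha$ and $\delta=1/2$, and stop at four times the bound on expected writes. This gives an $\alpha$-accurate method with budget
$$O\big((d/\alpha)\log^3(d/\alpha)\big).$$
Together with (1), it yields a polynomial gap for $\alpha=d^{-x}$ with any fixed $0<x<1$. For $x<1/4$, the gap in writes per parameter is quadratic, up to logarithms.

### 3.3 PRIVATE ITERATES

Let $f(w)=\frac1n\sum_{i=1}^n\ell(w,x_i)$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(X')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all datasets $X,X'$ that differ in one example.

**Theorem 4.** *Let $\varepsilon\in(0,1]$. Assume each $\ell(\cdot,x)$ is convex and 1-Lipschitz, with partial derivatives at most $\Lambda/\sqrt d$ in absolute value, where $1\le\Lambda\le\sqrt d$. Run Algorithm 1 with $\nu=\min\{\alpha,1/\Lambda\}$ and $\sigma=\sqrt d/\bar\beta$. If*
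$$\alpha\ge CL^2\sqrt d/(n\varepsilon),$$
*then the sequence $(w_t,m_t)_t$ is $(\varepsilon,\delta)$-differentially private. The expected number of writes is $\tilde O(d/\alpha+d\Lambda)$.*

The proof is in Appendix C. The probes inside step 3 stay with the data holder and are not released. The accuracy matches the optimal empirical risk of Bassily et al. (2014) up to logarithms. The choice $\Lambda=\sqrt d$ is always valid, so the bound $\tilde O(d/\alpha)$ needs no coordinate assumption when $\alpha\le1/\sqrt d$.

## 4 DISCUSSION AND CONCLUSIONS

For convex Lipschitz objectives in high dimension, no deterministic choice of frozen parameters saves more than a constant factor of writes in the worst case. Randomness saves a factor of about $1/\alpha$, and the number of random bits it needs grows linearly with the dimension.

These results have limits. They do not cover non-convex networks. Ranked freeze with fresh privacy noise is a randomized method, so Theorem 1 does not apply to it. Algorithm 1 uses gradient-dependent masks and may evaluate a gradient after every write, so it saves writes rather than computation. We do not determine the deterministic complexity for $d^{-1}\ll\alpha\ll d^{-1/4}$. For unlimited randomness and exact queries, our bounds leave the exponent between $2/3$ and $1$.

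## A LOWER BOUNDS ON THE NUMBER OF WRITES

The proofs allow the oracle to reveal any information determined by $f$ in arbitrarily small neighborhoods of the query.

Let $\operatorname{gw}(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$, with $g\sim\mathcal N(0,I)$, denote the Gaussian width. We use four standard facts (Vershynin, 2018).

- **(G1)** The convex hull of $M$ points of norm at most $r$ has width at most $r\sqrt{2\log M}$.
- **(G2)** A $\lambda$-Lipschitz map increases width by a factor of at most $\lambda$. This follows from the Sudakov–Fernique inequality.
- **(G3)** Let $Z$ contain $0$ and lie in the ball of radius $r$. If $v$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\sup_{z\in Z}|\langle v,z\rangle|\le C(\operatorname{gw}(Z)+rt)/\sqrt k$ with probability at least $1-2e^{-t^2}$.
- **(G4)** For a standard Gaussian $d\times k$ matrix $\Gamma$ and a set $Z$ of unit vectors, $\mathbb E\,s_{\min}(\Gamma)\ge\sqrt d-\sqrt k$ and $\mathbb E\sup_{z\in Z}\|\Gamma^\top z\|\le\operatorname{gw}(Z)+\sqrt k$.

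We also use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

**Lemma 1.** *There is an absolute constant $\kappa\in(0,1/2)$ such that, for $d\ge C$, there are a subspace $E$ of dimension at least $\kappa d$ and a 2-Lipschitz map $D:\mathbb R^d\to\mathbb R^d$ with*
$$D(Qs)=s\quad\text{whenever }\|s\|_0\le\kappa d.$$
*Here $Q$ is the orthogonal projection onto $E^\perp$.*

*Proof.* Let $Z$ be the set of unit vectors with at most $2\kappa d$ nonzero entries. Gaussian concentration and a union bound over supports give $\operatorname{gw}(Z)\le C\sqrt{\kappa d\log(1/\kappa)}$. Take $k=\lceil\kappa d\rceil$. For small $\kappa$, (G4) gives a matrix $\Gamma$ with $s_{\min}(\Gamma)>2\sup_{z\in Z}\|\Gamma^\top z\|$.

Let $E$ be its column space. The projection of $z\in Z$ onto $E$ has norm at most $\|\Gamma^\top z\|/s_{\min}(\Gamma)\le1/2$, so $\|Qz\|\ge1/2$. Hence the map $Qs\mapsto s$, for $\|s\|_0\le\kappa d$, is well defined and 2-Lipschitz. Extend it by Kirszbraun's theorem. □

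**The construction.** Fix $a>0$ and an integer $1\le S\le\kappa d/4$ with $a^2S\le1$. Put
$$b=a\sqrt S\le1,\qquad\gamma=\frac a{8S}.$$
Consider a method with budget at most $\kappa dS$. We may assume that consecutive queries differ, so it makes at most $d^2$ queries.

Split a run into *stages*. Let $c_j$ be the first query of stage $j$. The next stage starts at the first query that differs from $c_j$ in more than $\kappa d$ coordinates. There are at most $S$ stages. If stage $j$ is never reached, set $c_j=0$. Call a point $w$ *low* if $\|w\|\le3$ and $\|Qw\|\le a$.

At the start of stage $j$, once $c_j$ is known, we choose two objects:

- a compact convex set $H_j$ in the ball of radius $a$ that contains $0$, and contains $Qw$ for every low query $w$ of the earlier stages;
- a unit vector $v_j\in E$ orthogonal to $v_1,\dots,v_{j-1}$.

Define
$$h_0(w)=\max\{6(\|w\|-1),\,4\|Qw\|\}-a,$$
$$h_j(w)=b\langle v_j,w\rangle+2\operatorname{dist}(Qw,H_j)-3j\gamma,\qquad f_j=\max_{0\le i\le j}h_i.$$
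Each $f_j$ is convex and 6-Lipschitz. In the *simulated run*, queries of stage $j$ are answered using $f_j/6$. We end this run if the method's next move is undefined or would exceed the budget.

Finally, put
$$u_j=c_j+D(-Qc_j),\qquad Z_j=\{D(y-Qc_j)-D(-Qc_j):y\in H_j\}.$$
Both are determined before $v_j$ is chosen. The set $Z_j$ contains $0$ and lies in the ball of radius $2a$. By (G2),
$$\operatorname{gw}(Z_j)\le2\operatorname{gw}(H_j).\tag{5}$$

Every query $w$ of stage $j$ satisfies $w=c_j+D(Qw-Qc_j)$. Therefore
$$\|w-c_j-D(y-Qc_j)\|\le2\|Qw-y\|\quad\text{for all }y.\tag{6}$$
Taking $y=0$ shows that every low query of stage $j$ is within $2a$ of $u_j$.

**Lemma 2.** *Suppose that for every $j\le S$:*

1. *$b|\langle v_j,w\rangle|\le a$ for each query $w$ of an earlier stage with $\|w\|\le3$;*
2. *$b|\langle v_j,w\rangle|\le\gamma$ for each low query $w$ of an earlier stage;*
3. *either $\|u_j\|>5$, or $b|\langle v_j,u_j+z\rangle|\le\gamma$ for all $z\in Z_j$.*

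*Then for each query $w$ of stage $j$, the functions $f_S$ and $f_j$ agree within distance $\gamma/9$ of $w$, and*
$$f_S(w)\ge\min_{\|u\|\le1}f_S(u)+a/2.$$

*Proof.* We first show that
$$f_j(w)\ge-a/2\qquad\text{and}\qquad h_l(w)\le f_j(w)-\gamma\quad\text{for all }l>j.\tag{7}$$

*Case 1: $\|w\|>3$.* Then $h_0(w)\ge3\|w\|$, while $h_l(w)\le3\|w\|-3\gamma$.

*Case 2: $\|w\|\le3$ and $\|Qw\|>a$.* Then $h_0(w)\ge2\|Qw\|+a$. Condition 1 gives $h_l(w)\le a+2\|Qw\|-3\gamma$.

*Case 3: $w$ is low.* Then $\|u_j\|\le3+2a\le5$. Let $y\in H_j$ be nearest to $Qw$. Since $b\le1$, inequality (6) and condition 3 give
$$h_j(w)\ge b\langle v_j,c_j+D(y-Qc_j)\rangle-3j\gamma\ge-(3j+1)\gamma\ge-a/2.$$
For $l>j$ we have $Qw\in H_l$. Condition 2 then gives $h_l(w)\le\gamma-3l\gamma\le-(3j+2)\gamma$.

This proves (7). Since $h_l-f_j$ is 9-Lipschitz, $f_S=f_j$ within distance $\gamma/9$ of $w$.

The unit vector $w^*=-S^{-1/2}\sum_jv_j$ has $Qw^*=0$ and $b\langle v_j,w^*\rangle=-a$ for all $j$. Since $0\in H_j$, we get $f_S(w^*)\le-a$. Together with (7), this proves the last claim. □

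Under the conditions of Lemma 2, the simulated run is thus the true run on $f_S/6$, and its output has error at least $a/12$.

**Proof of Theorem 1.** Set $a=24\alpha$. Let $S$ be the integer part of a small constant times the minimum in (1). Then $S\ge1$, $a^2S\le1$, and
$$S\le c'\frac d{\log d},\qquad a^2S^3\le c'\frac d{\log d},\tag{8}$$
where $c'$ can be made as small as needed.

Let $H_j$ be the convex hull of $0$ and the points $Qw$, over the low queries of earlier stages. By (G1) and (5), $\operatorname{gw}(Z_j)\le Ca\sqrt{\log d}$.

Draw $v_j$ uniformly from the unit vectors of $E$ orthogonal to $v_1,\dots,v_{j-1},u_1,\dots,u_j$. This subspace has dimension at least $\kappa d/2$. Put $\xi=\sqrt{\log d/d}$. By (G1) and (G3), the following hold together with positive probability:

- $|\langle v_j,w\rangle|\le C\xi$ for all earlier queries with $\|w\|\le3$;
- $|\langle v_j,w\rangle|=|\langle v_j,w-u_i\rangle|\le Ca\xi$ for all low queries of stages $i<j$;
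- $|\langle v_j,u_j+z\rangle|=|\langle v_j,z\rangle|\le Ca\xi$ for all $z\in Z_j$.

Fix such a $v_j$. By (8), $Cb\xi\le a$ and $Cba\xi\le\gamma$, so Lemma 2 applies. On the convex 1-Lipschitz function $f_S/6$, the method has error at least $2\alpha$. An $\alpha$-accurate method must therefore have budget greater than $\kappa dS$.

When $d/\log d\ge\alpha^{-4}$, the minimum in (1) is $\alpha^{-2}$, and projected subgradient descent matches the bound. □

**Proof of Theorem 2.** Set $a=24\alpha$, and let $S$ be the integer part of a small constant times the minimum in (2). Simulate the runs for all seeds together, stage by stage, using common $H_j$ and $v_j$.

If $R<d$, let $H_j$ be the convex hull of $0$ and the points $Qw$, over the low queries of earlier stages in all runs. If $R\ge d$, let $H_j$ be the ball of radius $a$. Draw $v_j$ uniformly from the unit vectors of $E$ orthogonal to $v_1,\dots,v_{j-1}$.

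Fix a seed and a stage $j$. The earlier queries, $u_j$ and $Z_j$ are determined by the seed and $v_1,\dots,v_{j-1}$. By (G1), (G3) and (5), two bounds hold except with probability $d^{-2}$. First,
$$|\langle v_j,x\rangle|\le C\sqrt{\log d/d}$$
whenever $\|x\|\le5$ and $x$ is either $u_j$ or an earlier query of this run. Second,
$$\sup_{z\in Z_j}|\langle v_j,z\rangle|\le Ca\min\Big\{1,\sqrt{(R+\log d)/d}\Big\}.$$
By the choice of $S$, both right-hand sides are at most $\gamma/(2b)=S^{-3/2}/16$.

Thus, for each seed, the conditions of Lemma 2 hold with probability at least $1-S/d^2\ge3/4$. By averaging, there is a fixed choice of $v_1,\dots,v_S$ for which they hold with probability at least $3/4$ over the seed. On the resulting function $f_S/6$, the method has error at least $2\alpha$ with that probability. □

**Proof of Corollary 1.** Let $S$ be the integer part of a small constant times the stated minimum, and take $a=S^{-1/2}$. Then (8) holds. Put $\lambda=\gamma/60$ and
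$$f_j^\lambda(x)=\min_y\Big\{f_j(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
This function is convex and 6-Lipschitz, has $(1/\lambda)$-Lipschitz gradient, and lies between $f_j-18\lambda$ and $f_j$. The minimizing $y$ is within $6\lambda<\gamma/9$ of $x$.

Repeat the proof of Theorem 1, answering stage $j$ with $(8\alpha/a)f_j^\lambda$. By Lemma 2, these answers are those of $(8\alpha/a)f_S^\lambda$. The error is at least $(8\alpha/a)(a/2-18\lambda)\ge2\alpha$. The Lipschitz constant is at most $48\alpha\sqrt S\le1$, and the smoothness constant is at most $3840\alpha S^2\le G$. □

**Proof of Corollary 2.** The cost $p\cdot\operatorname{rank}(s)$ is subadditive, invariant under nonzero scaling, and at least one for $s\ne0$. Unit matrices of cost at most $2\kappa d$ have nuclear norm at most $\sqrt{2\kappa p}$. A Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$, so this set has width at most $2\sqrt{2\kappa d}$. The proofs above use no other properties of $\|\cdot\|_0$. □

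## B CONVERGENCE OF ANNEALED FREEZE

**Lemma 3.** *Let $V$ be convex on $[0,2]$ with $|V'|\le M$, where $M\ge2$. The density proportional to $e^{-V}(1+|V'|)$ can be sampled exactly with $O(\log^2M)$ expected evaluations of $V$ and $V'$.*

*Proof.* Let $Z$ be the total mass. Then $Z\ge\max e^{-V}/(eM)$. For each threshold $\pm2^i$ with $0\le i\le\lceil\log_2M\rceil$, use bisection to locate where $V'$ crosses it, up to an interval of length at most $M^{-2}$. The endpoints cut $[0,2]$ into $O(\log M)$ pieces.

On each piece, let $x$ be the endpoint with the smaller value of $V$. At least one of the following upper envelopes applies.

- If the piece has length at most $M^{-2}$, use $e(1+M)e^{-V(x)}$. Its mass is $O(Z)$.
- If $|V'|\le1$ on the piece, use $2e^{2-V(x)}$. This is within a constant factor of the target.
- If $V'$ has constant sign and $s\le|V'|\le2s$ with $s\ge1$, use $(1+2s)e^{-V(x)-s|y-x|}$. The target is at least $(1+s)e^{-V(x)-2s|y-x|}$, so the masses differ by a factor of at most 4.

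The whole envelope has mass $O(Z\log M)$. Rejection sampling therefore takes $O(\log M)$ expected trials. □

**Lemma 4.** *Let $\|z\|\le1$ and $\beta\le\bar\beta$. Then $B_{jk}\omega_j\le r_{jk}\le3B_{jk}\omega_j$, and for $\|w\|\le5$,*
$$\sum_{j,k}r_{jk}(w)\le200(\beta+d/\nu)\le\frac1{2\theta}.\tag{9}$$
*Suppose a density is at most $\pi$ and vanishes outside the ball of radius 5. After steps 2 and 3, its value at almost every $w$ in that ball is at most*
$$\pi(w)\big(1+\theta d+\theta\beta\langle\nabla F(w),z-w\rangle\big).\tag{10}$$

*Proof.* All sums range over pairs with $w_j\in I_k$, and there are at most two such pairs for each $j$. Expanding (4),
$$A_{jk}=(z_j-w_j)(\phi_k'-\beta\phi_k\partial_jF)-\phi_k.$$
Since $|z_j-w_j|\le\Delta(B_{jk}-1)$, we have $|A_{jk}|\le B_{jk}\omega_j$. This gives the bounds on $r_{jk}$. Using $\|z-w\|\le6$ and $\|\nabla F\|\le3$,
$$\sum r_{jk}\le6\sum_j\Big(3+\frac{|z_j-w_j|}\Delta\Big)\big(1+\Delta\beta|\partial_jF|\big)\le6\Big(3d+9\nu\beta+\frac{6d}\nu+18\beta\Big).$$
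This proves (9).

Along coordinate $j$, the function $\pi A_{jk}$ is the derivative of a Lipschitz function that vanishes at both ends of $I_k$. Hence
$$\int_{I_k}\pi r_{jk}=2B_{jk}\int_{I_k}\pi\omega_j.$$
The density arriving at $w$ through the pair $(j,k)$ is therefore at most $2\theta B_{jk}\omega_j(w)\pi(w)$. The density that stays at $w$ is at most $\pi(w)(1-\theta\sum r_{jk})$. The total is at most $\pi(w)(1-\theta\sum A_{jk})$.

Finally, $\sum_k\phi_k=1$ gives $\sum A_{jk}=-d-\beta\langle\nabla F,z-w\rangle$ almost everywhere. □

Let $w^*$ minimize $f$ on the unit ball, and define
$$\Psi(m)=\max_{\|z\|\le1}\Big\{\langle m,w^*-z\rangle+\frac\mu2(1-\|z\|^2)\Big\},\qquad\mathcal E(w,m)=F(w)+\Psi(m).$$
The function $\Psi$ is convex and nonnegative. Its gradient is $w^*-\Pi(-m/\mu)$, which has norm at most 2 and is $(1/\mu)$-Lipschitz.

**Lemma 5.** *Let $\rho_t$ be the density of $(w_t,m_t)$ restricted to runs that have not aborted. Almost everywhere,*
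$$\rho_t\le(25d)^d\exp\big(2dL+7\theta dt-\beta_t\mathcal E\big).\tag{11}$$

*Proof.* The initial density equals $(25d)^d$ on its support, where $\mathcal E\le2$. This proves the case $t=0$.

For the inductive step, fix $m=m_t$ and $z=\Pi(-m/\mu)$. By Lemma 4, steps 2 and 3 turn the bound $e^{-\beta_t\mathcal E}$ into at most
$$\exp\Big(\theta d-\beta_t\big[\mathcal E(w,m)-\theta\langle g,z-w\rangle\big]\Big),\qquad g=\nabla F(w).$$

Put $m^+=(1-\theta)m+\theta g$. Since $\|g-m\|\le8$ and $\theta\le\mu^2/32$, smoothness gives
$$\Psi(m^+)\le\Psi(m)+\theta\langle w^*-z,g-m\rangle+\theta\mu.$$
Convexity of $F$ and $F(w^*)=0$ give
$$\langle w^*-z,g\rangle\le-F(w)-\langle g,z-w\rangle.$$
The definition of $\Psi$ and the bound $|\Psi(m^+)-\Psi(m)|\le16\theta\le\mu/2$ give
$$\langle w^*-z,m\rangle\ge\Psi(m)-\mu/2\ge\Psi(m^+)-\mu.$$
Combining these three inequalities,
$$\mathcal E(w,m)-\theta\langle g,z-w\rangle\ge(1+\theta)\mathcal E(w,m^+)-2\theta\mu.$$

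For fixed $w$, the change of variables $m\mapsto m^+$ multiplies densities by $(1-\theta)^{-d}\le e^{2\theta d}$. Since $\beta_t\mu\le d$, the bound becomes $e^{5\theta d-\beta_{t+1}\mathcal E}$.

It remains to add $\zeta\sim\mathcal N(0,\theta\sigma^2I)$. By convexity of $\Psi$,
$$\mathbb E\,e^{-\beta_{t+1}\Psi(m-\zeta)}\le e^{-\beta_{t+1}\Psi(m)}\,e^{2\bar\beta^2\theta\sigma^2}\le e^{-\beta_{t+1}\Psi(m)+2\theta d}.$$
Aborting only removes mass. □

**Proof of Theorem 3.** We have $\theta T\le2\log(6/\alpha)\le L$, and $T$ is polynomial in $d$, $L$ and $1/\nu$. For large $C_0$ it follows that
$$(2500d)^de^{79\theta dT}\le e^{dL/4},\qquad2(T+1)e^{-3dL/4}\le\delta/4.\tag{12}$$

The support of $\rho_t$ has volume at most $100^d$. Integrating (11), the probability that the run is active at time $t$ with $\mathcal E>3dL/\beta_t$ is at most $e^{-3dL/4}$. For an active run outside this event, (3) gives $\|w_t\|\le4$. Hence $\|w_{t+1}\|\le4+2\Delta\le5$.

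The vector $m_t$ is a convex combination of vectors of norm at most 3, plus a centered Gaussian with covariance at most $\sigma^2I$. Since $\sigma\sqrt d\le1$, that Gaussian has norm above 2 with probability at most $e^{-\bar\beta^2/(2d)}\le e^{-dL}$.

By (12) and a union bound, with probability at least $1-\delta/4$ there is no abort and $F(w_T)\le3dL/\beta_T\le\alpha$. The accuracy claim follows from (3).

By (9), the expected number of redraws is at most
$$200\sum_{t<T}\theta(\beta_t+d/\nu)\le200(\bar\beta+dL/\nu)=O(dL/\nu).$$
Lemma 3, applied with $M=2+3\Delta\bar\beta$, performs each redraw with $O(L^2)$ expected writes. Initialization and output add at most $2d$ writes. □

## C PRIVACY OF THE ITERATES

**Lemma 6.** *Let $P'\propto e^{-\varphi}P$ be probability measures. If $s\ge1$ and $s|\varphi|\le1$, then*
$$\mathbb E_P(dP/dP')^s\le\exp(2s^2\,\mathbb E_P\varphi^2).$$

*Proof.* The left side equals $\mathbb E_Pe^{s\varphi}\,(\mathbb E_Pe^{-\varphi})^s$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, and then $1+x\le e^x$ to both factors. The terms linear in $\varphi$ cancel. □

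**Proof of Theorem 4.** The write bound follows from Theorem 3. For privacy, fix neighboring datasets with objectives $F,F'$, and let $h=F-F'$. We bound the log-likelihood ratio $\mathcal L$ of the transcript consisting of all selections and all $(w_t,m_t)$. Probabilities refer to the run on $F$.

Put
$$\chi=\frac{\bar\beta}{n\sqrt d},\qquad\bar\eta=\frac{2\chi}{\sqrt d},\qquad s=\frac{2L}\varepsilon.$$
The assumption on $\alpha$ gives $\chi\le c\varepsilon/L$, with $c$ as small as needed. In particular, $6s\bar\eta\le1$.

At step $t$, define $\eta_j=\Delta\beta_t\partial_jh$ and $Y_j=\eta_j^2/\omega_j$. We have $\|\nabla h\|\le2/n$, $\|\nabla h\|_\infty\le2\Lambda/(n\sqrt d)$ and $\nu\Lambda\le1$. Hence $|\eta_j|\le\bar\eta$. For $\|w\|\le5$,
$$U(w):=\sum_{j,k}B_{jk}\eta_j^2\le2\bar\beta^2\sum_j\big(3\Delta^2+\Delta|z_j-w_j|\big)(\partial_jh)^2\le72\chi^2.\tag{13}$$

*Selection.* The two sets of rates satisfy $|r_{jk}-r'_{jk}|\le3B_{jk}|\eta_j|$. The log-ratio $\varphi$ of the selection probabilities is therefore at most $6|\eta_j|/\omega_j$ in absolute value for the pair $(j,k)$. For the empty selection, whose probability is at least $1/2$, it is at most $12\theta\sum B_{jk}|\eta_j|$.

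Since $\theta\sum B_{jk}\le1/2$, both bounds are at most $6\bar\eta$. Lemma 4 and Cauchy–Schwarz give
$$\mathbb E\varphi^2\le108\,\theta U+72\,\theta U\le C\theta\chi^2.\tag{14}$$

*Redraw.* Measure coordinate $j$ in units of $\Delta$, so the interval has length 2. Let $p$ be the restriction of $\pi$ to it, and let $y^*$ be a mode of $p$. The redraw density $q$ is proportional to $p\omega_j=p+|dp/dy|$. Its counterpart for $F'$ is proportional to $qe^{-\varphi}$, where
$$\varphi(y)=-\int_{y^*}^y\eta_j+\log\frac{\omega_j(y)}{\omega_j'(y)}.$$
Here $\omega_j'$ is the weight for $F'$. The second term is at most $2|\eta_j|/\omega_j$ in absolute value, so $|\varphi|\le4\bar\eta$.

The function $p$ is unimodal. Thus the $q$-mass beyond a point $x$, on the side away from $y^*$, is at most $3q(x)/\omega_j(x)$. By Cauchy–Schwarz and Fubini's theorem,
$$\mathbb E_q\Big(\int_{y^*}^y\eta_j\Big)^2\le2\int\eta_j(x)^2\,\frac{3q(x)}{\omega_j(x)}\,dx=6\,\mathbb E_qY_j.$$
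It follows that
$$\mathbb E_q\varphi^2\le20\,\mathbb E_qY_j.\tag{15}$$

*Momentum.* The two Gaussians have covariance $\theta\sigma^2I$, and their means differ by at most $2\theta/n$. The $s$-th moment of their likelihood ratio is at most $\exp(4s^2\theta\chi^2)$.

*Composition.* Let $X_t=Y_j(w_{t+1})$ if coordinate $j$ is redrawn at step $t$, and let $X_t=0$ otherwise. Let $\bar X_t$ be its conditional mean just before the redraw. Apply Lemma 6 with (14) and (15), together with the Gaussian bound, and condition successively. This gives
$$\mathbb E\exp\Big(s\mathcal L-Cs^2L\chi^2-40s^2\sum_t\bar X_t\Big)\le1.\tag{16}$$
For a random variable $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Since $0\le X_t\le\bar\eta^2$, it follows that
$$\mathbb E\exp\Big(\sum_t\frac{\bar X_t-2X_t}{2\bar\eta^2}\Big)\le1.\tag{17}$$

*Bounding $\sum_tX_t$.* Repeat the proof of Lemma 5, weighting each redraw by $e^{X_t/\bar\eta^2}\le1+2X_t/\bar\eta^2$. The weight depends only on the step, the redrawn coordinate and the arrival point. By (13), it increases the factor in parentheses in (10) by at most
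$$\theta\sum_{j,k}2B_{jk}\omega_j\,\frac{2Y_j}{\bar\eta^2}=\frac{4\theta U}{\bar\eta^2}\le72\theta d.$$
The weighted density therefore satisfies (11) with 79 in place of 7. Integrating and using (12),
$$\mathbb E\Big[e^{\sum_tX_t/\bar\eta^2};\ \text{no abort}\Big]\le e^{3dL}.$$
Hence $\sum_tX_t\le4dL\bar\eta^2=16L\chi^2$, except with probability $\delta/4+e^{-dL}$.

Now apply Markov's inequality to (16) and (17). Except with total probability $\delta/4+3e^{-L}\le\delta$,
$$\mathcal L\le CsL\chi^2+\frac Ls=\frac{2CL^2\chi^2}\varepsilon+\frac\varepsilon2\le\varepsilon.$$
This holds for every ordered pair of neighboring datasets, which implies $(\varepsilon,\delta)$-differential privacy. □
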